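# Inverse Optimal Unicycle Parking in Polar Coordinates: Exponential Convergence under Unknown Positive Definite Input Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the unicycle in polar coordinates with bidirectional velocity, we construct explicit smooth feedback laws that are both inverse optimal and globally exponentially stabilizing. They remain exponentially stabilizing when the velocity pair $(v,\omega)$ is multiplied by any unknown, bounded, time-varying matrix with uniformly positive definite symmetric part. This includes arbitrary unequal positive wheel gains and rotations of the input by angles bounded away from $90^\circ$, a limit that no continuous feedback exceeds. In contrast, we show that an arbitrarily small wheel mismatch destabilizes a class of polar designs that includes the Genova and GloBa inverse optimal controllers of Kim, Todorovski, and Krstić. Our result holds on all four of their state spaces, with a quadratic state cost chosen by the user and a state-dependent control weight determined by the design. It extends to nonquadratic penalties on the input norm and, for diagonal uncertainty, to separate penalties on the two inputs. The main ingredient is a Lyapunov function whose uniform descent directions cannot reach the polar singularity except at the target.

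## I. Introduction

The unicycle admits no continuous static stabilizer in Cartesian coordinates [1], but it does in polar coordinates [2], [3]. Using the strict control Lyapunov functions (CLFs) of [4], Kim, Todorovski, and Krstić [5, Thm. 3] obtain inverse optimal polar controllers that achieve global asymptotic stability (GAS) and tolerate any positive gain on each of $v$ and $\omega$.

That theorem has two limitations. First, as its authors note, the optimal controllers give up exponential convergence. Second, its margin is diagonal in $(v,\omega)$, whereas unequal wheel gains couple these inputs. This article removes both limitations with a single time-invariant feedback.

### A. Related works

*a) Inverse optimality:* Optimality and stability margins of $L_gV$ laws are classical [6], [7], as is the use of the Legendre–Fenchel transform for nonquadratic penalties [8]. Krstić and Bhan [9] let the user prescribe running costs and solve for the control weight. We use the same device. The design of [5] is extended to spatial vehicles in [10], [11], with a state cost that approaches a prescribed quadratic form. There too, the optimal laws are shown to be asymptotically stabilizing, while global exponential stability (GES) comes from a separate backstepping law.

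The designs in [5], [10], [11] treat $v/\rho$ as the input, where $\rho$ is the distance to the target. A fixed leakage of $\omega$ into $v$ has unbounded gain into $v/\rho$, so their margins do not cover it.

*b) Robust exponential parking:* Rescaling a driftless stabilizer to obtain an exponential rate goes back to [12]. Continuous homogeneous exponential stabilizers can be destabilized by small errors in the vector fields [13]. Robustness to small errors is obtained in [14] by periodically updated open-loop controls, and parametric uncertainty is treated in [15] by switching. Nonsmooth CLFs in Cartesian coordinates lead to discontinuous designs [16]. Our feedback has no memory or switching, and the admissible errors need not be small.

### B. Contributions and Organization

*a) A Lyapunov function for the physical inputs:* Section III gives an explicit function whose derivative along the two physical input fields is uniformly bounded away from zero. Decrease of such a function does not by itself ensure parking, since the vehicle may hit $\rho=0$ with the wrong heading. Lemma 2, the main technical result, excludes this.

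*b) Optimality, exponential rate, and matrix margin:* Theorem 1 in Section IV obtains these three properties simultaneously. Other cost choices give bounded or fixed-time controllers with the same margin.

*c) Limits of robustness:* Section V proves the instability of earlier designs under wheel mismatch. It also shows that, on the two state spaces with an unrestricted line-of-sight angle, no gradient law based on a radially unbounded CLF that is $C^1$ up to $\rho=0$ attains our margin.

## II. Unicycle in Polar Coordinates

Write the position as $(x,y)=-\rho(\cos\delta,\sin\delta)$ and the heading as $\theta=\delta-\gamma$. The unicycle becomes

$$
\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\gamma=\frac v\rho\sin\gamma-\omega. \tag{1}
$$

We abbreviate (1) as $\dot\Xi=g(\Xi)u$, with $\Xi=(\rho,\delta,\gamma)$, $u=(v,\omega)^\top$, and $g=[g_1,g_2]$. Every solution satisfies

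$$
\dot\theta=\omega,\qquad \frac{d}{dt}(\rho\sin\gamma)=-\rho\,\omega\cos\gamma. \tag{2}
$$

*a) State spaces:* Following [4], [5], let $\mathcal S_i=\{\rho>0\}\times\mathcal T_i$, with the following angular domains and functions.

| $i$ | $\mathcal T_i$ | $\Delta(\delta)$ | $\Gamma(\gamma)$ |
|---|---|---|---|
| 0 | $\mathbb R\times\mathbb R$ | $\delta$ | $\gamma$ |
| 1 | $\mathbb R\times(-\pi,\pi)$ | $\delta$ | $2\tan(\gamma/2)$ |
| 2 | $(-\pi,\pi)\times\mathbb R$ | $2\tan(\delta/2)$ | $\gamma$ |
| 3 | $(-\pi,\pi)^2$ | $2\tan(\delta/2)$ | $2\tan(\gamma/2)$ |

Fix any $i$, and set $\mathcal S=\mathcal S_i$, $\Sigma=\{\rho\ge0\}\times\mathcal T_i$, and $|\Xi|_{\mathcal S}=\rho+|\Delta|+|\Gamma|$. Other vector norms are Euclidean. The subscripts $\rho,\delta,\gamma$ denote partial derivatives.

*b) Actuator uncertainty:* A feedback $k$, continuous on $\mathcal S$, acts through

$$
u=B(t)k(\Xi). \tag{3}
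$$

A measurable $B:[0,\infty)\to\mathbb R^{2\times2}$ is *admissible* if

$$
B(t)+B(t)^\top\succeq2bI,\qquad \|B(t)\|\le\bar b \tag{4}
$$

for some $b,\bar b>0$. Neither constant is known to the controller.

For a differential drive, take half the axle as the unit of length, so that the wheel speeds are $v\pm\omega$. Wheel gains $b_R,b_L>0$ give the admissible matrix

$$
B=\frac12\begin{bmatrix}b_R+b_L&b_R-b_L\\ b_R-b_L&b_R+b_L\end{bmatrix}, \tag{5}
$$

whose eigenvalues are $b_R$ and $b_L$. It is diagonal only when $b_R=b_L$.

**Definition 1.** The origin of (1), (3) is *GAS on $\mathcal S$* if there is $\beta\in\mathcal{KL}$ such that every maximal Carathéodory solution $\Xi:[0,t_f)\to\mathcal S$ satisfies $|\Xi(t)|_{\mathcal S}\le\beta(|\Xi(0)|_{\mathcal S},t)$ and tends to $0$ as $t\to t_f$. It is *GES on $\mathcal S$* if one can take $\beta(r,t)=Kre^{-\lambda t}$ with $K,\lambda>0$.

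Thus a finite $t_f$ is allowed only when parking is complete, at which time the vehicle is stopped. As in [5], stability refers to the polar metric. It implies convergence, but not Lyapunov stability, in Cartesian coordinates.

## III. A Lyapunov Function for the Physical Inputs

### A. Construction

Let $M=2\Delta'(\delta)-1\ge1$ and define

$$
\tau=\int_0^\gamma\frac{M\,dr}{\cos^2r+M^2\sin^2r},\qquad s=\frac{\Gamma+\tau}{2}. \tag{6}
$$

The function $\tau$ is the continuous branch of $\arctan(M\tan\gamma)$ that vanishes at $\gamma=0$. On $\mathcal S_0$, simply $s=\gamma$.

For $i\in\{1,3\}$, let $H\equiv0$. For $i\in\{0,2\}$, let $H$ be any smooth even function that is nondecreasing on $[0,\infty)$, zero on $[0,1]$, and one on $[2,\infty)$. Set

$$
\begin{aligned}
R&=\sqrt{\rho^2+(\Delta+s)^2+s^2},\\
U&=R+4\left(\sqrt{1+\rho^2}+\sqrt{1+s^2}-2\right)+H(\gamma)e^{-\sqrt\rho}.
\end{aligned} \tag{7}
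$$

Then $U$ is continuous on $\Sigma$ and smooth on $\mathcal S$.

The sum $\Delta+s$ resembles the forwarding variable of [4], where the square-root composition also appears. Its role here comes from the fact that $\delta+\gamma$ is constant along circles through the target position, a family of curves used for parking in [17]. The transformation (6) and the last term of (7) are chosen to prevent premature arrival along such circles.

### B. Uniform bound on the gradient

**Lemma 1.** *On $\mathcal S$,*

$$
\tfrac14|\Xi|_{\mathcal S}\le U\le7|\Xi|_{\mathcal S},\qquad |L_gU|\ge\tfrac1{10}. \tag{8}
$$

*Proof.* **Step 1: Properties of $s$.** The quantities $\Gamma,\tau,s$ have the sign of $\gamma$, and

$$
\left|\frac{\partial\tau}{\partial M}\right|=\frac{|\sin\gamma\cos\gamma|}{\cos^2\gamma+M^2\sin^2\gamma}\le\frac1{2M}.
$$

Either $M\equiv1$, or $M=1+\Delta^2/2\ge|\Delta|$ and $M'=\Delta\Delta'$. Hence

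$$
s_\gamma\ge\tfrac12,\qquad |s_\delta|\le\tfrac14\Delta',\qquad \tfrac12|\Gamma|\le|s|\le|\Gamma|+\tfrac14|\Delta|. \tag{9}
$$

The last inequality follows by integrating from $\delta=0$, where $\tau=\gamma$. At every multiple $j\pi$ of $\pi$ in the domain of $\gamma$,

$$
s=j\pi,\qquad s_\delta=0,\qquad s_\gamma=\Delta'. \tag{10}
$$

If $|s|\le1/3$, then $|\gamma|,|\tau|\le2/3$, so both cosines are at least $7/9$. Consequently, $|\Gamma|\le|\tan\gamma|\le\frac97|\Gamma|$ and $|\tau|\le|\tan\tau|\le\frac97|\tau|$. Since $2\Delta'\tan\gamma=\tan\gamma+\tan\tau$, we obtain

$$
\Delta'\sin\gamma=\chi s\quad\text{with }\chi\in[\tfrac79,\tfrac97],\qquad\text{whenever }|s|\le\tfrac13. \tag{11}
$$

**Step 2: Bounds on $U$.** By (9),

$$
|\Xi|_{\mathcal S}\le\rho+|\Delta+s|+3|s|\le\sqrt{11}\,R\le4U.
$$

Since $H\le|\Gamma|$, we also have $U\le5\rho+|\Delta|+6|s|+|\Gamma|\le7|\Xi|_{\mathcal S}$.

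**Step 3: Bound on $L_gU$.** At a fixed state, put

$$
f(r)=\frac rR+\frac{4r}{\sqrt{1+r^2}},\qquad P=f(s),\qquad Q=f(\rho),\qquad G=\frac{\Delta+s}{R}.
$$

Then $|G|\le1$, and

$$
\begin{aligned}
U_\rho&=Q-\frac{He^{-\sqrt\rho}}{2\sqrt\rho},\\
U_\delta&=\Delta'G+(G+P)s_\delta,\\
U_\gamma&=(G+P)s_\gamma+H'e^{-\sqrt\rho}.
\end{aligned} \tag{12}
$$

Since $L_{g_2}U=-U_\gamma$, it suffices to consider states with $|U_\gamma|<1/10$.

If $|s|\ge1/3$, then $|P|\ge4/\sqrt{10}>6/5$. Together with $sH'\ge0$ and (9), this gives $|U_\gamma|>1/10$. Therefore $|s|<1/3$, $H=H'=0$, and $|G+P|<1/5$. It follows that

$$
U_\delta+U_\gamma=-\Delta'P+(G+P)(\Delta'+s_\delta)+U_\gamma=-\Delta'(P-d),
$$

where $|d|\le\frac15\cdot\frac54+\frac1{10}=\frac7{20}$. By (11),

$$
-L_{g_1}U=Q\cos\gamma+\chi(P-d)\frac s\rho\ge\frac79Q+\chi\left(|P|-\frac7{20}\right)\frac{|s|}{\rho}. \tag{13}
$$

Moreover,

$$
1=\frac{\rho^2}{R^2}+G^2+\frac{s^2}{R^2}\le Q^2+\left(|P|+\tfrac15\right)^2+P^2,
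$$

which forces $\max\{Q,|P|\}>1/2$.

If $|s|\ge\rho$, then $|P|\ge Q$, so $|P|>1/2$. The right side of (13) is then at least $\frac79\cdot\frac3{20}>\frac1{10}$.

If $|s|<\rho$, then $Q>1/2$. Since $f(r)/r$ decreases for $r>0$, we have $|s|/\rho\le|P|/Q\le2|P|$. The right side of (13) is then at least

$$
\frac7{18}-\frac{18}7\max_{r\ge0}r\left(\frac7{20}-r\right)=\frac7{18}-\frac{63}{800}>\frac1{10}.\qquad\blacksquare
$$

### C. Descent directions avoid the singularity

The next lemma applies to any input whose angle with $-(L_gU)^\top$ is bounded away from $90^\circ$, whatever its magnitude.

**Lemma 2.** *Let $\Xi:[0,t_f)\to\mathcal S$, with $t_f\le\infty$, solve (1) with a locally integrable input. Suppose that, for some constant $\mu>0$,*

$$
-\dot U\ge\mu|L_gU|\,|u|\quad\text{almost everywhere.} \tag{14}
$$

*Then, as $t\to t_f$, the state converges either to $0$ or to a point of $\mathcal S$.*

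*Proof.* The function $U$ decreases to a limit $U_*$. If $U_*=0$, the claim follows from (8). Assume $U_*>0$, so that the state stays in a compact subset of $\Sigma\setminus\{0\}$.

By (8) and (14), $\int_0^{t_f}|u|\,dt<\infty$. Thus $\rho$ and $\theta$ have limits $\rho_*$ and $\theta_*$. If $\rho_*>0$, then $\dot\delta$ is integrable and the state converges in $\mathcal S$. We assume $\rho_*=0$ and derive a contradiction. All asymptotic notation refers to $t\to t_f$.

**Step 1: Reduction to $\gamma\to j\pi$.** The limit set of the state is $\{(0,\theta_*+\gamma,\gamma):\gamma\in\mathcal I\}$ for a compact interval $\mathcal I$, and $U=U_*$ on this set. The functions

$$
A=U_\delta+U_\gamma,\qquad C=U_\gamma
$$

are continuous on $\Sigma\setminus\{0\}$. At $\rho=0$, $\gamma=j\pi$, equations (10) and (12) give $A=\Delta'(2G+P)$ and $C=\Delta'(G+P)$. There are two possibilities:

- If $j=0$, then $P=0$ and $G=\pm1$, so $A=2C\ne0$.
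- If $j\ne0$, then $|P|>3$, so $A$ and $C$ are nonzero and have the same sign.

If $\mathcal I$ has positive length, then $A=0$ throughout the limit set, so $\mathcal I$ contains no multiple of $\pi$. But whenever $\mathcal I$ contains no multiple of $\pi$, the function $\cot\gamma$ is eventually bounded. By (2), $\ln|\rho\sin\gamma|$ then has an integrable derivative, which contradicts $\rho\to0$.

Hence $\gamma\to j\pi$ for some $j$, and $(A,C)\to(A_*,C_*)$. The reflection $(\delta,\gamma,\omega)\mapsto-(\delta,\gamma,\omega)$ preserves (1), $U$, and (14), so we may assume $A_*,C_*>0$. Define

$$
\sigma=j\pi-\gamma,\qquad w=(-1)^jv,\qquad \kappa=\frac{\sin\sigma}{\rho},\qquad N=U_\rho\cos\sigma+A\kappa.
$$

Then $\sigma\to0$ and

$$
\dot\rho=-w\cos\sigma,\qquad \dot\sigma=\kappa w+\omega,\qquad \dot\kappa=\frac{\cos\sigma}{\rho}(2\kappa w+\omega). \tag{15}
$$

Condition (14) becomes

$$
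-\dot U=Nw+C\omega\ge\mu\sqrt{N^2+C^2}\,|u|. \tag{16}
$$

**Step 2: The case $j=0$.** Here $U_\rho\to0$ and $A_*=2C_*$. Therefore

$$
(N,C)=C_*(2\kappa,1)+o\big(\sqrt{1+\kappa^2}\big),
$$

and (16) eventually gives

$$
2\kappa w+\omega\ge\frac\mu2\sqrt{1+\kappa^2}\,|u|. \tag{17}
$$

Let $E=\ln\big(\rho^2\sqrt{1+\kappa^2}\big)$. By (15) and (17),

$$
|\dot E|=\frac{\cos\sigma}{\rho}\,\frac{|\kappa\omega-2w|}{1+\kappa^2}
\le\frac{\cos\sigma}{\rho}\,\frac{2|u|}{\sqrt{1+\kappa^2}}
\le\frac4\mu\,\frac{d}{dt}\arctan\kappa.
$$

Thus $E$ remains bounded. This contradicts $e^E=\rho\sqrt{\rho^2+\sin^2\sigma}\to0$.

**Step 3: For $j\ne0$, the approach must follow a parabola.** Now $H=1$ near the limit, so $2\sqrt\rho\,U_\rho\to-1$. Put $\zeta=2A_*\sin\sigma/\sqrt\rho$. Then

$$
2\sqrt\rho\,N=\zeta-1+o(1+|\zeta|),\qquad
\dot\zeta=\frac{2A_*\cos\sigma}{\sqrt\rho}\left(\frac32\kappa w+\omega\right). \tag{18}
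$$

We claim that $\zeta\to1$. Fix $h\in(0,1/4)$. At sufficiently late times with $|\zeta-1|\ge h$, the coefficient $N$ has the sign of $\zeta-1$ and satisfies $|N|\ge2C/\mu$. Hence (16) implies

$$
\operatorname{sgn}(\zeta-1)\,w\ge\frac\mu2|u|.
$$

Also, $\kappa=\zeta/(2A_*\sqrt\rho)\ge2/\mu$ at sufficiently late times with $\zeta\ge1/2$. By (15) and (18), the following therefore hold almost everywhere after some time $t_1$:

- If $\zeta\ge1+h$, then $\dot\zeta\ge0$ and $\dot\sigma\ge0$.
- If $1/2\le\zeta\le1-h$, then $\dot\zeta\le0$.
- If $\zeta\le1-h$, then $\dot\rho\ge0$.

If $\zeta\ge1+2h$ at some time after $t_1$, this inequality persists and $\sigma$ is positive and nondecreasing, contradicting $\sigma\to0$. If $\zeta\le1-2h$ at some time after $t_1$, this inequality persists and $\rho$ is nondecreasing, contradicting $\rho\to0$. Since $h$ is arbitrary, $\zeta\to1$. In particular, $\sigma>0$ eventually and $\sqrt\rho\sim2A_*\sigma$.

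**Step 4: The parabolic approach is impossible.** Define

$$
\Psi=U(0,\theta+j\pi,j\pi)-U(\rho,\theta+\gamma,\gamma).
$$

Adding and subtracting $U(0,\theta+\gamma,\gamma)$ gives

$$
\Psi=(A_*+o(1))\sigma+(1+o(1))\sqrt\rho\sim3A_*\sigma.
$$

Since $\dot\theta=\omega$ and $U_\delta=A-C$,

$$
\dot\Psi=Nw+C\omega+(A_*-C_*+o(1))\,\omega.
$$

Furthermore, $\frac d{dt}\ln(\rho\sin\sigma)=\omega\cot\sigma$ and $\Psi\cot\sigma\to3A_*$. Consequently, the function

$$
F=\ln\Psi-\frac{A_*-C_*}{3A_*}\ln(\rho\sin\sigma)
$$

eventually satisfies, by (16),

$$
\Psi\dot F=Nw+C\omega+o(1)\,\omega\ge(\mu C_*-o(1))|u|\ge0.
$$

So $F$ is eventually nondecreasing. However, $\rho\sin\sigma\sim4A_*^2\sigma^3$, and hence

$$
F=\frac{C_*}{A_*}\ln\sigma+O(1)\to-\infty.
$$

This contradiction completes the proof. $\blacksquare$

## IV. Inverse Optimal Design

### A. General design

We use the scalar penalties of [5], [8]. For $j=0,1,2$, let $\eta_j$ and $\eta_j'$ be of class $\mathcal K_\infty[0,a_j)$, where $0<a_j\le\infty$. Extend $\eta_j$ by $+\infty$ on $[a_j,\infty)$, and let $\ell\eta_j(r)=\int_0^r(\eta_j')^{-1}(z)\,dz$.

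**Definition 2.** A *radial* penalty and its Legendre–Fenchel transform are

$$
\eta(u)=\eta_0(|u|),\qquad \ell\eta(p)=\ell\eta_0(|p|).
$$

A *separable* penalty and its transform are

$$
\eta(u)=\eta_1(|v|)+\eta_2(|\omega|),\qquad \ell\eta(p)=\ell\eta_1(|p_1|)+\ell\eta_2(|p_2|).
$$

In both cases $\ell\eta$ is convex, continuously differentiable, and radially unbounded. It increases strictly from zero along each ray from the origin. The Fenchel–Young inequality [18, Thm. 23.5] states that

$$
p^\top z\le\ell\eta(p)+\eta(z),\quad\text{with equality if and only if }z=\nabla\ell\eta(p). \tag{19}
$$

Set $V=U^2/2$ and $\nu=(L_gV)^\top$. Lemma 1 gives $|\nu|\ge U/10>0$ on $\mathcal S$.

**Theorem 1.** *Let $\mathcal S$ be any of $\mathcal S_0,\dots,\mathcal S_3$, and let $\eta$ be radial or separable. Let $l$ be continuous on $\mathcal S$, with $l\ge\alpha(|\Xi|_{\mathcal S})$ for some $\alpha\in\mathcal K$. If $\eta$ is not radial, assume also that $l$ is bounded on each set $\{|\Xi|_{\mathcal S}\le r\}$. Define $\varepsilon(\Xi)>0$ and $k$ by*

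$$
\ell\eta(-\varepsilon\nu)=l,\qquad k=\varepsilon\,\nabla\ell\eta(-\varepsilon\nu). \tag{20}
$$

*Then $k$ is continuous on $\mathcal S$ and has the following properties.*

1. **Margin.** *The origin of (1), (3) is GAS on $\mathcal S$ for every admissible $B$ if $\eta$ is radial, and for every diagonal admissible $B$ if $\eta$ is separable.*

2. **Exponential rate.** *If $l\ge c|\Xi|_{\mathcal S}^2$ with $c>0$, then for the same matrices $B$ the origin is GES on $\mathcal S$, with*
$$
|\Xi(t)|_{\mathcal S}\le28\,e^{-bct/49}\,|\Xi(0)|_{\mathcal S}. \tag{21}
$$

3. **Optimality.** *Among all solutions of (1) that stay in $\mathcal S$ on an interval $[0,t_f)$, $t_f\le\infty$, and tend to $0$ as $t\to t_f$, the feedback $u=k(\Xi)$ minimizes*
$$
J=\int_0^{t_f}\left[l(\Xi)+\eta\left(\frac u{\varepsilon(\Xi)}\right)\right]dt. \tag{22}
$$
*The minimum is $V(\Xi(0))$.*

4. **Quadratic penalty.** *For the radial penalty $\eta(u)=|u|^2/2$,*
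$$
k=-\frac{2l}{|\nu|^2}\,\nu,\qquad J=\int_0^{t_f}\left[l+\frac{|\nu|^2}{4l}(v^2+\omega^2)\right]dt, \tag{23}
$$
*and $k$ is smooth on $\mathcal S$ if $l$ is. If $l\le\bar c|\Xi|_{\mathcal S}^2$, then $|k|\le80\bar c|\Xi|_{\mathcal S}$, the control weight in (23) is at least $1/(6400\bar c)$, and $t_f=\infty$ for every admissible $B$.*

*Proof.* Since $\nu\ne0$, strict monotonicity along rays shows that (20) has a unique positive solution $\varepsilon$ and that it is continuous. Hence $k$ is continuous. Write $p=-\varepsilon\nu$.

**Step 1: Dissipation.** In the radial case, $\nabla\ell\eta(p)$ is a positive multiple of $p$. In the separable case, its components have the signs of those of $p$. For the respective matrices $B$, condition (4) and the equality case of (19) give

$$
-\dot V=p^\top B\,\nabla\ell\eta(p)\ge b\,p^\top\nabla\ell\eta(p)\ge b\,\ell\eta(p)=b\,l. \tag{24}
$$

With (8), the comparison lemma yields a $\mathcal{KL}$ estimate on $[0,t_f)$. If $l\ge c|\Xi|_{\mathcal S}^2$, then $\dot U\le-bcU/49$, which gives (21).

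**Step 2: Every maximal solution tends to $0$.** Suppose that $U\to U_*>0$. From (4) and (24),

$$
\frac{-\dot U}{|L_gU|\,|u|}=\frac{-\dot V}{|\nu|\,|u|}\ge\frac b{\bar b}\cdot\frac{p^\top\nabla\ell\eta(p)}{|p|\,|\nabla\ell\eta(p)|}.
$$

For a radial penalty, the last fraction equals one. Otherwise, $l=\ell\eta(p)$ stays between two positive constants along the solution. Then $p$ stays in a compact set that excludes zero, on which the fraction has a positive minimum.

Thus (14) holds, and by Lemma 2 the state converges to a point of $\mathcal S$. If $t_f<\infty$, the solution can be continued, contrary to maximality. If $t_f=\infty$, then $\dot V\le-b\alpha(U_*/7)$ contradicts $V\ge0$. This proves properties 1 and 2.

**Step 3: Optimality.** For any input, (19) gives

$$
l+\eta(u/\varepsilon)\ge p^\top u/\varepsilon=-\dot V,
$$

with equality exactly when $u=k$. Integration along any competing solution gives $J\ge V(\Xi(0))$. By Step 2 with $B=I$, the feedback $k$ is a competitor, and it attains equality.

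**Step 4: The quadratic case.** Here $\varepsilon^2=2l/|\nu|^2$, which gives (23). The bounds on $k$ and on the weight follow from $|\nu|\ge|\Xi|_{\mathcal S}/40$. In particular, $|u|\le KU$ for some constant $K$.

Suppose that $t_f<\infty$. Since $\Xi\to0$ and $U$ is nonincreasing,

$$
\rho(t)+|\theta(t)|\le2K(t_f-t)\,U(t).
$$

Near the origin, (8) gives $U\le14(\rho+|\theta|)+28|\gamma|$. Hence $0<U\le56|\gamma|$ near $t_f$, and $|\omega\cot\gamma|\le56K$ there. By (2), $\ln|\rho\sin\gamma|$ stays bounded as $t\to t_f$, which contradicts $\Xi\to0$. $\blacksquare$

In particular, (23) with $l=\rho^2+\Delta^2+\Gamma^2$, or with any other positive definite quadratic form in $(\rho,\Delta,\Gamma)$, is a smooth optimal feedback of linear growth that achieves GES for every admissible $B$.

For separable penalties, (22) has the form of the cost in [5, Thm. 3], with $\varepsilon_1=\varepsilon/\rho$ and $\varepsilon_2=\varepsilon$. The ratio $v/\rho$ may now be unbounded, and $k$ need not extend continuously to $\rho=0$. This is why Lemma 2 is needed even when $B=I$.

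### B. Specific inverse optimal choices

All three examples use radial penalties and therefore tolerate every admissible $B$.

**Example 1 (Assigned rate and saturating wheels).** Taking $l=\lambda V$, $\lambda>0$, in (23) gives

$$
k=-\lambda U\frac{(L_gU)^\top}{|L_gU|^2},\qquad |k|\le10\lambda U.
$$

In the nominal loop, $\dot U=-\lambda U$. Under the wheel gains (5), the rate is at least $\lambda\min\{b_R,b_L\}$, without adaptation.

Suppose instead that each wheel command $k_1\pm k_2$ is clipped at $\bar u>0$. Along any solution, this is (5) with gains between $\min\{1,\bar u/(15\lambda U)\}$ and $1$. Since $U$ does not increase, the matrix is admissible. The vehicle therefore parks, with $\dot U\le-\min\{\lambda U,\bar u/15\}$.

**Example 2 (Bounded control with a constant weight).** Take $\eta_0(r)=-\ln\cos r$, as in [5]. Fix $\varepsilon=2\bar u/\pi$ and let $l=\ell\eta_0(\varepsilon|\nu|)$, which meets the hypothesis of Theorem 1 by (8). Then

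$$
k=-\varepsilon\arctan(\varepsilon|\nu|)\frac\nu{|\nu|},\qquad |k|<\bar u,\qquad
\dot U\le-\frac{b\varepsilon}{10}\arctan\frac{\varepsilon U}{10}.
$$

The control penalty is independent of the state. Convergence is exponential, with a uniform rate on each set $\{|\Xi(0)|_{\mathcal S}\le r\}$.

**Example 3 (Optimal fixed-time parking).** For $T>0$, take $l=\frac\pi{2T}U^{3/2}(1+U)$ in (23). Then $\dot V\le-2bl$, a Lyapunov inequality of the fixed-time type [19], and

$$
\frac d{dt}\arctan\sqrt U\le-\frac{b\pi}{2T},\qquad |k|\le\frac{10\pi}T\sqrt U\,(1+U).
$$

Every solution parks at a time $t_f<T/b$, with an input that is bounded along the solution and tends to zero. Fixed-time convergence and optimality, obtained by different controllers in [5], are thus achieved by one.

## V. Limits of Robustness

### A. The margin cannot reach $90^\circ$

A rotation by an angle $\phi(t)$ with $|\phi(t)|\le\bar\phi<\pi/2$ satisfies (4) with $b=\cos\bar\phi$. No continuous feedback tolerates $\bar\phi=\pi/2$. Indeed, rotations by $+\pi/2$ and $-\pi/2$ produce opposite closed-loop vector fields. Alternating them over equal short intervals gives a periodic solution in $\mathcal S$.

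### B. Instability of earlier designs under wheel mismatch

**Theorem 2.** *Let $k=(k_1,k_2)^\top$ extend continuously to a neighborhood of the origin in $\Sigma$. Suppose that $k_1=0$ at $\rho=0$ and that $r\,k_2(0,r,r)>0$ for all small $r\ne0$. Then the origin of (1), (3) is unstable in the polar metric for every constant $B$ with $B_{12}\ne0$.*

*Proof.* The reflection in Lemma 2 preserves the hypotheses and reverses the sign of $B_{12}$, so assume $B_{12}>0$. Fix a sufficiently small $a\in(0,\pi/2)$, and take any $r\in(0,a)$.

On the segment $\rho=\theta=0$, $r/2\le\gamma\le a$, the actual velocity is $v=B_{12}k_2>0$. By continuity, there are $h,c,K>0$ such that $v\ge c$ and $|\omega|\le Kv$ on

$$
\mathcal N=\{0<\rho\le h,\ |\theta|\le h,\ r/2\le\gamma\le a\}.
$$

Decrease $h$ so that $\sin(r/2)\ge2Kh$. On $\mathcal N$,

$$
\dot\rho\le-v\cos a,\qquad \dot\gamma\ge\frac{v\sin(r/2)}{2\rho},\qquad
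\left|\frac d{dt}\ln\rho\right|\le\frac{2\dot\gamma}{\sin(r/2)}.
$$

Start at $(\rho_0,r,r)$, with $\rho_0<h$ and $K\rho_0<h\cos a$. While the solution is in $\mathcal N$, the first inequality gives $|\theta|\le K\rho_0/\cos a<h$, and the third keeps $\rho$ away from zero. By the second, $\gamma$ reaches $a$ in finite time. Since $r$ and $\rho_0$ can be arbitrarily small, the origin is unstable. $\blacksquare$

By (5), the theorem applies whenever $b_R\ne b_L$. It covers two families of controllers.

*a) Inverse optimal laws:* Consider [5, Thm. 3] with the Genova or GloBa CLF of [5, Sec. IV-A], and with weights that are continuous and positive up to $\rho=0$. The velocity command vanishes at $\rho=0$. At $(0,r,r)$, the steering command has the sign of $r^3+2r$ or of $2r+\arctan2r$, respectively.

*b) Exponentially stabilizing laws:* Suppose that $k_1/\rho$ and $k_2$ are $C^1$ up to $\rho=0$ and that the nominal closed loop has a Hurwitz linearization at the origin, as in the GES designs of [3], [5]. Let $c_0,c_1,c_2$ be the values of $k_1/\rho$, $\partial_\delta k_2$, and $\partial_\gamma k_2$ at the origin. The characteristic polynomial is

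$$
(z+c_0)\left(z^2+(c_2-c_0)z+c_0c_1\right).
$$

Hence $c_1>0$ and $c_2>c_0>0$. Since $k_2(0,r,r)=(c_1+c_2)r+o(r)$, Theorem 2 applies.

### C. Necessity of the boundary structure

The function (7) satisfies $U_\delta=U_\gamma$ and $U_\rho=0$ at the points $(0,\delta,0)\ne0$. On $\mathcal S_0$ and $\mathcal S_2$ it also has infinite slope in $\rho$ at the points $(0,\delta,j\pi)$, $j\ne0$. The next result explains these features.

**Theorem 3.** *Let $W\in C^1(\Sigma)$ be positive definite and radially unbounded in $|\cdot|_{\mathcal S}$, and let it satisfy the CLF condition of [5], namely $(\rho L_{g_1}W,L_{g_2}W)\ne0$ on $\Sigma\setminus\{0\}$. Suppose that $k=-m(L_gW)^\top$, with $m>0$ continuous on $\mathcal S$, achieves GAS for every admissible $B$. Then*

$$
W_\delta=W_\gamma\quad\text{and}\quad W_\rho\le0\qquad\text{at every }(0,\delta,j\pi)\in\Sigma\setminus\{0\}. \tag{25}
$$

*No such $W$ exists on $\mathcal S_0$ or $\mathcal S_2$.*

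*Proof.* Suppose that (25) fails at $(0,\delta_*,j\pi)$. Choose a constant $\kappa$ such that $W_\rho+\kappa(W_\delta-W_\gamma)>0$ there. By (1), the circular arc

$$
\rho\mapsto\big(\rho,\ \delta_*+\arcsin(\kappa\rho),\ j\pi-\arcsin(\kappa\rho)\big)
$$

is traversed toward $\rho=0$ under any positive multiple of the input $u_\kappa=((-1)^j,-2\kappa)^\top$.

As $\rho\to0$ on this arc, $L_gW$ stays bounded because $\sin\gamma/\rho$ is constant, while $L_gW\,u_\kappa$ tends to $-W_\rho-\kappa(W_\delta-W_\gamma)<0$. On a sufficiently short arc, the angle between $k$ and $u_\kappa$ is therefore at most some $\bar\phi<\pi/2$.

Follow the arc with $u=|k|u_\kappa/|u_\kappa|$. This solves (1), (3) with an admissible rotation $B(t)$, extended by $I$ if the solution ends in finite time. The solution is maximal and stays away from the origin, contradicting GAS. This proves (25).

On $\mathcal S_0$ or $\mathcal S_2$, the function $\delta\mapsto W(0,\delta,\pi)$ attains a minimum. At that point $W_\delta=0$, and (25) gives $W_\gamma=0$. The CLF condition then fails. $\blacksquare$

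## VI. Conclusion

On each of the four polar state spaces, one explicit feedback with bidirectional velocity combines inverse optimality and global exponential stability. It retains exponential stability under every bounded, uniformly positive definite input matrix, including unequal wheel gains that destabilize the earlier designs covered by Theorem 2. The control weight in the cost is determined by the design, so the direct problem with both weights prescribed is not solved here. Extending the matrix margin to the spatial vehicles of [10], [11] would require a counterpart of Lemma 2 for the spherical singularity.
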